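# ON BAYESIAN PRICE ADJUSTMENT IN NONLINEAR MARKETS

Claude

*Autonomous unpublished manuscript*

*The paper studies three Bayesian pricing policies of Aoki in a market with several commodities and an unknown nonlinear excess demand function. The prior may be nonparametric. It must obey the law of demand, give the level of demand a density conditional on its shape, and satisfy moment bounds. The noise has finite variance and a known smooth density. For prior-almost every demand function, both one-period policies are asymptotically, with probability one, the stochastic approximation scheme that uses the true Jacobian and the score of the observed excess demand. This is the ordinary Robbins–Monro scheme exactly when the noise is Gaussian. The multiperiod policy obeys the same equation with an explicit stock term, uniformly in probability over any fixed initial fraction of the horizon. Under a Gaussian prior, which violates the law of demand, the mean square policy settles at a wrong price with positive probability.*

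## 1. INTRODUCTION

A marketeer posts prices $p_t\in\mathbb R^d$ for $d$ commodities and observes the excess demands

$$x_t=f(p_t)+\xi_t,\qquad t=1,2,\dots$$

He does not know $f$. He has a prior $\Pi$ for it, which he revises by Bayes' rule. We ask what price adjustment mechanism his decisions eventually produce.

Aoki [1] posed this question for one commodity and $f(p)=\beta-\alpha p$. Working with the Gaussian updating formulas, he concluded that two one-period policies and one multiperiod policy become the Robbins–Monro scheme [2], apart from a stock correction.

Later work showed that such conclusions need care. Least squares certainty equivalence with bounded prices can fail to converge to the right point [5], and Bayesian learning can remain incomplete [10]. There are three groups of positive results.

- Efficient procedures have been designed for nonlinear $f$, using truncated slope estimates [3, 4], additional design points [6], sequential tests [15], or transformed observations [7, 8, 9].
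- Strong consistency of Bayes estimates is known in parametric adaptive regressions [11, 12].
- For linear systems, unmodified least squares control was analyzed by Kumar [13] under Gaussian noise, and recently by Liu [14]. Liu treats single-input plants under martingale noise, and shows that the feedback itself identifies the input gain at a logarithmic rate.

Liu's result is the closest to ours, but it rests on least squares identities. To our knowledge, the adjustment equation of an exact Bayesian policy has not been identified for non-Gaussian noise or for a general nonparametric prior. We identify it for all three of Aoki's policies, in every dimension, with no truncation or added experimentation.

Write $f=\beta+\phi$, where $\beta=f(0)$ is the *level* and $\phi$ is the *shape*. All norms of vectors and arrays are Euclidean. We make two assumptions.

**(N)** The $\xi_t$ are independent of $f$ and i.i.d., with mean zero, finite covariance $\Sigma$ and known density $q=e^{-\ell}$. Here $\ell\in C^3(\mathbb R^d)$ and $|D^2\ell|,|D^3\ell|\le L$.

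**(P)** $\Pi$ is a law on $C^2(\mathbb R^d,\mathbb R^d)$. There is a measurable $K=K_f\ge1$, with all moments finite, such that $\Pi$-almost surely:

- **(P1)** $|\beta|\le K$, and $|Df|,|D^2f|\le K$ everywhere;
- **(P2)** $(p-\tilde p)'(f(p)-f(\tilde p))\le-e^{-K}|p-\tilde p|^2$ for all $p,\tilde p$;
- **(P3)** given $\phi$, the level has a density $w(\cdot\mid\phi)$, and $w(\beta\mid\phi)\le e^K$.

Assumption (N) allows Gaussian noise, logistic noise, Student noise of finite variance, and centered finite Gaussian mixtures with a common covariance. Condition (P2) is the law of demand, corresponding to Aoki's $\alpha>0$. A Gaussian prior on $(\alpha,\beta)$ conditioned on $\alpha>0$ satisfies (P). So does an independent Gaussian level added to a shape with *any* law on a class where the derivative bounds and (P2) hold with fixed constants.

By (P2), $f$ has a unique zero $\rho$, and $A=-Df(\rho)$ is invertible. Probabilities refer to the joint law of $f$ and the noise.

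Section 2 describes the stochastic approximation schemes used for comparison. Section 3 gives the result for the one-period policies and shows what happens without (P2). Section 4 treats the multiperiod policy. The main proofs are in the appendices.

## 2. PRICE ADJUSTMENT BY STOCHASTIC APPROXIMATION

Let $\psi=\nabla\ell$ be the score. Put $\psi_t=\psi(\xi_t)$, $H_t=D\psi(\xi_t)$ and $J=E\psi_t\psi_t'$. The two facts in this section are known, and we prove them in the form needed. For the first inequality see [22].

**Fact 1.** *Under (N), $Ee^{a'\psi_t}\le e^{L|a|^2/2}$ for all $a$, and $q$ is bounded. Moreover $E\psi_t=0$, $E\xi_t\psi_t'=I$, and $EH_t=J$ is positive definite.*

*Proof.* Taylor's formula gives $q(x-a)\ge q(x)\exp(a'\psi(x)-L|a|^2/2)$. Integration in $x$ proves the first assertion, and integration in $a$ proves the second. The identities follow by integration by parts. If $a'Ja=0$ with $a\ne0$, then $q$ is constant along lines parallel to $a$, which is impossible. ∎

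An agent who knew $A$ could use either of the schemes

$$p_{t+1}=p_t+t^{-1}A^{-1}x_t,\tag{2.1}$$

$$p_{t+1}=p_t+t^{-1}A^{-1}J^{-1}\psi(x_t).\tag{2.2}$$

The first is the Robbins–Monro scheme with its best gain. The second uses the optimal transformation of Anbar [7] and Abdelhamid [8]. For any price sequence, define

$$r_t=p_t-\rho,\qquad R_t=\sum_{s<t}|r_s|^2,\qquad z_t=\frac1t\sum_{s<t}J^{-1}\psi_s .$$

For any nonanticipating prices,

$$\sum_{s<t}(H_s-J)\otimes r_s=O(1+R_t)\quad\text{a.s.}\tag{2.3}$$

Indeed, if $Y_t$ is an entry of this sum, Hoeffding's lemma makes $\exp(\pm Y_t-CR_t)$ a supermartingale given $f$.

**Fact 2.** *Assume (N) and (P). On the event that the prices (2.2) converge to $\rho$, they satisfy $r_t=A^{-1}z_t+o(t^{-1/2})$ a.s. The same holds for (2.1) with $t^{-1}\sum_{s<t}\xi_s$ in place of $z_t$.*

*Proof.* Insert $\psi(x_t)=\psi_t-H_tAr_t+O(|r_t|^2)$ in (2.2), multiply by $t$ and sum. By (2.3),

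$$(t-1)r_t=tA^{-1}z_t+O(1+R_t).$$

Let $N_t=\max_{s\le t}s^{2/5}|r_s|$. If $r_t\to0$, then $R_t=o(t^{3/5})N_t$, so $t^{2/5}|r_t|\le O(1)+o(1)N_t$. Hence $N_t$ is bounded and $R_t=O(t^{1/5})$, which proves the claim. The argument for (2.1) is the same. ∎

## 3. ONE-PERIOD BAYESIAN PRICING POLICIES

**3.1.** Let $\mathscr H_t=\sigma(x_1,\dots,x_{t-1})$. Write $\Pi_t$ for the posterior, $E_t=E(\cdot\mid\mathscr H_t)$, and $\hat f_t(p)=E_tf(p)$. Aoki's one-period policies are the following.

- **Policy I** (certainty equivalence) chooses $p_t$ with $\hat f_t(p_t)=0$.
- **Policy II** (mean square) chooses $p_t$ to minimize $E_tx_t^2$, or in several dimensions $E_t|f(p)|^2$.

Both prices exist because $-\hat f_t$ is strongly monotone. Ties may be broken in any measurable way.

**Theorem 1.** *Assume (N) and (P). Under Policy I or II, with probability one, $D\hat f_t(p_t)\to-A$ and, for every $\varepsilon>0$,*

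$$p_t-\rho=A^{-1}z_t+o(t^{-1/2}),\tag{3.1}$$

$$p_{t+1}-p_t=\frac1t\big(A^{-1}J^{-1}+o(1)\big)\psi(x_t)+O(t^{-3/2+\varepsilon}).\tag{3.2}$$

The proof is completed in Appendix 2. Equation (3.2) says that the adjustment mechanism is asymptotically (2.2), although the marketeer is not told $A$. Equation (3.1) says that the price paths agree as well. Driven by the same noise, Policy I, Policy II and any path of (2.2) converging to $\rho$ differ by $o(t^{-1/2})$.

**3.2.** We can now say when the Bayesian mechanism is the ordinary Robbins–Monro scheme.

**Corollary.** *Under the hypotheses of Theorem 1, $\sqrt t\,f(p_t)$ converges in law to $N(0,J^{-1})$, and*

$$\sum_{s\le t}|f(p_s)|^2\sim(\operatorname{tr}J^{-1})\log t\quad\text{a.s.}$$

*If the noise is Gaussian, (2.2) coincides with (2.1). Otherwise $\operatorname{tr}J^{-1}<\operatorname{tr}\Sigma$, and almost no path of (2.1) converging to $\rho$ stays within $o(t^{-1/2})$ of the Bayesian prices.*

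*Proof.* By (3.1), $f(p_t)=-z_t+o(t^{-1/2})$. The first assertion is the central limit theorem. The second follows from a result in [3]: the running means $\bar\epsilon_s$ of centered i.i.d. variables of variance $\sigma^2$ satisfy $\sum_{s\le t}\bar\epsilon_s^2\sim\sigma^2\log t$ a.s.

By Fact 1, $\xi_t-J^{-1}\psi_t$ has covariance $\Sigma-J^{-1}$. This vanishes exactly when $\psi(x)=Jx$, that is, when $q$ is Gaussian. The last assertion follows from Fact 2 and the law of the iterated logarithm. ∎

**3.3.** The explicit recursions of [1] arise from a Gaussian prior, which gives positive probability to $\alpha<0$. For that prior the two policies behave differently. In the next two propositions $d=1$, $f(p)=\beta-\alpha p$, the noise is Gaussian, the prior of $(\alpha,\beta)$ is a nondegenerate Gaussian, and $\alpha_t=E_t\alpha$.

**Proposition 1.** *If $\alpha_1\ne0$, the conclusions of Theorem 1 hold for Policy I.*

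**Proposition 2.** *Under Policy II, with positive probability, $\alpha>0$, $\alpha_t\to0$, and $p_t$ converges to a price at which $f\ne0$.*

Proposition 1 shows that our argument covers Aoki's original certainty equivalence scheme. The consistency it asserts is of the kind known from [11]. Proposition 2 shows that the equivalence stated in Section 5 of [1] fails for Policy II when the prior ignores the sign restriction. Thus (P2) cannot simply be deleted from Theorem 1.

The failure is a permanent form of the turn-off of cautious controllers [19]. See [20] for general results on beliefs attracted to an uninformative action. Both propositions are proved in Appendix 3.

## 4. OPEN-LOOP FEEDBACK POLICY WITH A STOCK TARGET

Let the stock evolve by $S_{t+1}=S_t-x_t$. Fix $S_1$, a target $S^*$ and a weight $\lambda\ge0$. At time $t$, **Policy III** minimizes

$$E_t\Big[|S_{T+1}-S^*|^2+\lambda\sum_{s=t}^T|x_s|^2\Big]$$

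as though the price were to remain constant until $T$. Expanding the square shows that $p_t$ minimizes $E_t|f(p)-\Delta_t|^2$, where

$$\Delta_t=\frac{S_t-S^*}{T+1-t+\lambda},\qquad \Delta_{t+1}-\Delta_t=-\frac{x_t-\Delta_t}{T-t+\lambda}.\tag{4.1}$$

The prices now depend on $T$, so we need uniform order symbols. Fix $\gamma\in(0,1)$.

- $X_t=O(a_t)$ means that $\sup_{t\le\gamma T}|X_t|/a_t$ is bounded in probability, uniformly in $T$.
- $X_t=o(a_t)$ means that $\sup_{n\le t\le\gamma T}|X_t|/a_t\to0$ in probability as $n\to\infty$, uniformly in $T$.

For a single infinite sequence these are the usual almost sure symbols.

**Theorem 2.** *Assume (N) and (P), and fix $\gamma\in(0,1)$. Under Policy III, for $t+1\le\gamma T$ and every $\varepsilon>0$,*

$$p_t-\rho=A^{-1}(z_t-\Delta_t)+o(t^{-1/2}),\tag{4.2}$$

$$p_{t+1}-p_t=\frac1t\big(A^{-1}J^{-1}+o(1)\big)\psi(x_t)+\big(A^{-1}+o(1)\big)\frac{x_t-\Delta_t}{T-t+\lambda}+O(t^{-3/2+\varepsilon}).\tag{4.3}$$

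The two main terms in (4.3) are of the same order when $t$ is comparable to $T$. The learning term responds to the score, while the stock term responds to the raw excess demand. For Gaussian noise they combine into the gain $A^{-1}\{1/t+1/(T-t+\lambda)\}$. The stock term has the opposite sign in equation (8) of Section 4 of [1], but the line preceding that equation agrees with (4.3).

## 5. CONCLUSIONS AND DISCUSSIONS

Under (N) and (P), the asymptotic mechanism does not depend on the prior. It is determined by the Jacobian at equilibrium and by the noise density. Neither linearity nor a finite-dimensional parameter is needed.

The reason is that a marketeer who does not know the level cannot keep his prices too close to equilibrium in any direction. The resulting price variation reveals the Jacobian, and what remains is a location problem for the level.

Three limits should be kept in mind. The theorems hold for prior-almost every $f$, whereas the linear results of [14] hold for each admissible parameter. The noise density must be known and smooth. Finally, Theorem 2 does not cover the last part of the horizon, and it concerns the open-loop feedback policy, not the optimal closed-loop policy.

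## APPENDIX 1. CONVERGENCE OF PRICES AND SLOPES

### Notation and Preliminary Bounds

We treat the three policies together, putting $T=\infty$ and $\Delta_t=0$ for Policies I and II. Only times $t\le\gamma T$ are considered, and $O,o$ have the meaning of Section 4. The bound (2.3) holds in this sense by the maximal inequality for supermartingales.

"For large $t$" means for all $t\ge n$, outside an event whose probability tends to zero as $n\to\infty$, uniformly in $T$. The quantities estimated below are bounded in probability at each fixed time, so estimates for large $t$ suffice. The numbers $\varepsilon>0$ and $m\ge2$ are arbitrary. The constants $C,c>0$ are nonrandom and independent of $t$ and $T$.

The letter $g$ denotes a function drawn from the posterior. Holding $f$ and the data fixed, write

$$\langle F\rangle_t=\int F(g)\,\Pi_t(dg),\qquad \|F\|_{t,m}=\langle|F|^m\rangle_t^{1/m},\qquad\|F\|_t=\|F\|_{t,2}.$$

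If $F$ involves only $g$ and $\mathscr H_t$, then $\langle F\rangle_t=E_tF(f)$. Put

$$e_t=f(p_t)-\Delta_t,\qquad V_t=\|g(p_t)-\hat f_t(p_t)\|_t^2,\qquad\kappa_t=E_te^{-K},$$

$$u=g(\rho),\qquad B=Dg(\rho)+A,\qquad\zeta_s=g(p_s)-f(p_s)-u .$$

The quantities $B$ and $\zeta_s$ depend on $g$ only through its shape. They satisfy $|\zeta_s|\le(K+K_g)|r_s|$ and $|\zeta_s-Br_s|\le(K+K_g)|r_s|^2$.

By (P2),

$$|f(p)-f(\tilde p)|\ge e^{-K}|p-\tilde p|,\qquad|\hat f_t(p)-\hat f_t(\tilde p)|\ge\kappa_t|p-\tilde p|.\tag{A.1}$$

Under each policy, $|\hat f_t(p_t)-\Delta_t|\le\|g(p)-\Delta_t\|_t$ for every $p$. Hence

$$\kappa_t|p_t-p|\le2\|g(p)-\Delta_t\|_t\quad\text{for every }p.\tag{A.2}$$

For Policies II and III, the first order condition can be written, for any matrix $G$, as

$$D\hat f_t(p_t)'(\hat f_t(p_t)-\Delta_t)=-\big\langle(Dg(p_t)-G)'(g(p_t)-\hat f_t(p_t))\big\rangle_t .$$

Therefore

$$\kappa_t|\hat f_t(p_t)-\Delta_t|\le\|Dg(p_t)-G\|_t\,V_t^{1/2},\tag{A.3}$$

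which is trivially true for Policy I. Finally, $x_t-\Delta_t=\xi_t+e_t$. Summing (4.1) and applying Doob's inequality gives, for Policy III,

$$|\Delta_t|\le UT^{-1/2}+\frac CT\sum_{s<t}|e_s|,\tag{A.4}$$

where $U$ does not depend on $t$ and $EU^2\le C$.

**Lemma 1.** *The quantities $\langle K_g^m\rangle_t$, $1/\kappa_t$, $\Delta_t$ and $p_t$ are $O(1)$.*

*Proof.* The first is a nonnegative martingale. Let $F$ be the event that $\kappa_t<\delta$ for some $t$. Optional stopping gives $E[e^{-K};F]\le\delta$, so $P(F)\le P(e^{-K}\le\sqrt\delta)+\sqrt\delta$. This bounds $1/\kappa_t$.

By (A.2) with $p=0$, both $|p_t|$ and $|e_t|$ are at most $O(1)(1+|\Delta_t|)$. Now (A.4) and Gronwall's inequality give $\Delta_t=O(1)$. ∎

For $M\ge1$, let $\tau$ be the first $t$ such that $t>\gamma T$ or $|p_t|+1/\kappa_t+E_tK^2>M$. By Lemma 1, the second alternative occurs in our time range with probability that is uniformly small for large $M$. Constants may now depend on $M$.

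We also use the following consequence of Fact 1 and Taylor's formula. If $h_s$ is measurable with respect to $f$ and $\mathscr H_s$, then for any finite sum

$$\sum_s[\ell(\xi_s-h_s)-\ell(\xi_s)]\le\log Z+L\sum_s|h_s|^2,\tag{A.5}$$

where $Z=\exp\sum_s(-\psi_s'h_s-L|h_s|^2/2)$ satisfies $EZ\le1$.

### Convergence of Prices

The next proof adapts the entropy bound for Bayes mixtures [16]. The approximation is anchored at a point chosen from the data, which allows its error to be absorbed.

**Lemma 2.** *For $t\ge2$,*

$$E\sum_{s\le t,\ s<\tau}\big(|f(p_s)|^2+|e_s|^2\big)\le C\log t .$$

*Consequently $R_t=O(t^\varepsilon)$ and $\Delta_t=O(t^{-1/2+\varepsilon})$.*

*Proof.* Let $\sum^*$ and $\prod^*$ range over $s\le t$, $s<\tau$, and put $\mathcal E=E\sum^*V_s<\infty$. By (A.3) with $G=0$, we have $E_s|e_s|^2\le CV_s$ on $\{s<\tau\}$. By (A.4), $\sum^*|\Delta_s|^2\le2U^2+C\sum^*|e_s|^2$. Thus the expectation in the lemma is at most $C(1+\mathcal E)$, and it suffices to bound $\mathcal E$.

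*The anchor.* Let $N$ be the last index in the sum, and let $p^\circ$ be the zero of $\hat f_N$. (Take $p^\circ=0$ if the sum is empty.) By (A.1), $|p^\circ|\le M^2$, and for each index $s$ in the sum,

$$|p_s-p^\circ|\le M|\hat f_N(p_s)|\le M\sup_{j\ge s}|E_jf(p_s)| .$$

Doob's inequality gives

$$E\sum\nolimits^*|p_s-p^\circ|^2\le C(1+\mathcal E).\tag{A.6}$$

*Reduction to likelihoods.* Put $\mathcal L(g)=\prod^*q(x_s-g(p_s))$ and $\bar{\mathcal L}=\int\mathcal L\,d\Pi$. Let $q_1=q(\cdot-f(p_s))$, and let $q_2$ be the predictive density of $x_s$. On $\{s<\tau\}$, the Schwarz inequality gives

$$|f(p_s)-\hat f_s(p_s)|^2\le2\int|x|^2(q_1+q_2)\int(\sqrt{q_1}-\sqrt{q_2})^2\le CK^2\int q_1\log\frac{q_1}{q_2}.$$

Since $\bar{\mathcal L}$ is the product of the predictive densities at the observations, summation yields

$$\mathcal E\le C\,E\big[K^2\log(\mathcal L(f)/\bar{\mathcal L})\big].\tag{A.7}$$

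*Approximation.* Fix $\delta\in(0,1)$ and an integer $j\ge1$. Consider the functions satisfying (P1) with bound $j$. On the ball $|p|\le M^2$, their Jacobians are bounded by $j$ and are $j$-Lipschitz. Such a class has a uniform $\delta/j$-net of logarithmic size at most $C_\delta j^{2d}$, by the entropy bound for Lipschitz functions [21].

Choose functions in the class whose Jacobians form such a net. Add to them all constants from a grid of mesh $1/t$ in a cube of side $Cj$. This gives a deterministic set $\mathcal G_j$ with $\log|\mathcal G_j|\le C_\delta j^{2d}+C\log t$. For $j=\lceil K\rceil$, some $\hat g\in\mathcal G_j$, depending on $f$ and the data, satisfies

$$|\hat g(p_s)-f(p_s)|\le C/t+\delta|p_s-p^\circ|/K\tag{A.8}$$

for all indices in the sum.

Give $g\in\mathcal G_j$ the weight $\pi(g)=2^{-j}/|\mathcal G_j|$. Let $Z(g)$ be the variable in (A.5) for $h_s=(g(p_s)-f(p_s))1_{\{s<\tau\}}$, $s\le t$. Summing over all $j$ and $g\in\mathcal G_j$, define

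$$Z_1=\sum\pi(g)\mathcal L(g)/\bar{\mathcal L},\qquad Z_2=\sum\pi(g)Z(g).$$

Both have mean at most one, so $E(\log^+Z_i)^2\le2$. By (A.5),

$$\log\frac{\mathcal L(f)}{\bar{\mathcal L}}\le\log^+Z_1+\log^+Z_2+2\log\frac1{\pi(\hat g)}+L\sum\nolimits^*|\hat g(p_s)-f(p_s)|^2 .$$

Multiply by $K^2$ and use (A.6)–(A.8). We obtain

$$\mathcal E\le C_\delta\log t+C\delta^2(1+\mathcal E),$$

with $C$ independent of $\delta$. A small $\delta$ gives $\mathcal E\le C\log t$.

Markov's inequality at the times $2^k$, followed by $M\to\infty$, shows that $\sum_{s\le t}(|f(p_s)|^2+|e_s|^2)=O(t^\varepsilon)$. The last assertions follow from (A.1) and (A.4). ∎

**Lemma 3.** *$\|u\|_{t,m}=O(t^{-1/2+\varepsilon})$ and $r_t=O(t^{-1/2+\varepsilon})$.*

*Proof.* Let $\chi$ apply the arctangent to each coordinate, and put

$$X_t(g)=\Big|\sum_{s<t}\big[\chi(x_s-g(p_s))-E\chi(\xi_1)\big]\Big| .$$

By Hoeffding's inequality, $W=\sup_tt^{-1/2-\varepsilon}X_t(f)$ has all moments. Thus

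$$\|X_t\|_{t,m}\le t^{1/2+\varepsilon}(E_tW^m)^{1/m}=O(t^{1/2+\varepsilon}).$$

Since $x_s-g(p_s)=\xi_s-u-\zeta_s$,

$$\Big|\sum_{s<t}[\chi(\xi_s-u)-\chi(\xi_s)]\Big|\le X_t(g)+X_t(f)+(K+K_g)(tR_t)^{1/2}.$$

In each coordinate, the terms on the left have a common sign. For large $t$, a fixed positive fraction of the $\xi_s$ lie in the unit ball. The left side is therefore at least $ct\min(|u|,1)$, simultaneously for all $u$.

Also $|u|\le K_g(1+|\rho|)\min(|u|,1)$. Lemmas 1 and 2 and Hölder's inequality give the first assertion. The second follows from (A.2) with $p=\rho$. ∎

### Convergence of Slopes

The next lemma uses the change of measure behind Rissanen's coding bound [17]. It holds for every pricing policy and does not use (P2).

**Lemma 4.** *For every unit vector $a$ and every $t\ge2$,*

$$P\Big(\sum_{s\le t}(a'f(p_s))^2\le\frac{\log t}{12L},\ K\le\frac{\log t}{12}\Big)\le Ct^{-1/13}.$$

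*Proof.* Let $\mathcal L$ be the likelihood of $x_1,\dots,x_t$. Put

$$b=a'\beta,\qquad\hat b=\frac1t\sum_{s\le t}a'(x_s-\phi(p_s)),\qquad f^a=(I-aa')f .$$

Apply (A.5) with $h_s=f^a(p_s)-f(p_s)$. Outside an event of probability $Ct^{-1/12}$, we have $Z\le t^{1/12}$ and, by Chebyshev's inequality, $|\hat b-b|\le t^{-1/3}$. On the remaining part of the event in the lemma,

$$w(\beta\mid\phi)\,\mathcal L(f)\le t^{1/4}\mathcal L(f^a),\qquad|\beta|\le\log t .$$

For fixed $\phi$ and fixed observations, neither $\hat b$ nor $\mathcal L(f^a)$ depends on $b$. Integrate first over $b$, which is confined to an interval of length $2t^{-1/3}$. Next integrate over the observations, for which $\mathcal L(f^a)$ is a probability density. Then integrate over the other coordinates of $\beta$, and over $\phi$. The result is at most $2t^{1/4-1/3}(2\log t)^{d-1}$. ∎

Put $\eta_t=1/\log\log(t+16)$.

**Lemma 5.** *$\|B\|_{t,m}=O(\eta_t)$.*

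*Proof.* Let $n=n_k=2^{2^k}$, with $n^2\le\gamma T$. Define

$$\hat p=n^{-2}\sum_{s\le n^2}p_s,\qquad y_s=p_s-\hat p,\qquad\Gamma=\sum_{s\le n}y_sy_s' .$$

By Lemma 3, $\hat p-\rho=O(n^{-1+\varepsilon})$, and

$$\sum_{s\le n}|y_s|^3=O(1),\qquad\sum_{s\le n}|f(p_s)+Ay_s|^2=O(1).\tag{A.9}$$

Apply Lemma 4 at time $n$ to a net of the unit sphere with mesh $n^{-1/(26d)}$ and at most $Cn^{1/26}$ points. The resulting probability bounds are summable in $k$. Since $\sum_{s\le n}|f(p_s)|^2=O(n^{1/(26d)})$, the lower bound extends from the net to the sphere, with a smaller constant. By (A.9), $\lambda_{\min}(\Gamma)\ge c2^k/K^2$ for large $k$. Hence, if $M$ and $k_0$ are large, the events

$$G_k=\Big\{\tau>n^2,\ \lambda_{\min}(\Gamma)\ge2^k/M,\ \sum_{s\le n}|y_s|^3\le M\Big\}\in\mathscr H_{n^2}$$

hold for all admissible $k\ge k_0$ with probability arbitrarily close to one.

Taylor expansion at $\hat p$ gives, with sums over $s\le n$,

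$$\sum x_sy_s'-Df(\hat p)\Gamma=\sum\xi_sr_s'-\Big(\sum\xi_s\Big)(\hat p-\rho)'+f(\hat p)\sum y_s'+\mathrm{rem},\tag{A.10}$$

where $|\mathrm{rem}|\le KM$ on $G_k$. Put $R=\sum_{s\le n^2,\,s<\tau}|r_s|^2$. Lemma 2 and (A.1) give

$$E[R;K\le k/10]\le Ce^{k/5}2^k .$$

The first term on the right of (A.10), stopped at $\tau$, is a martingale given $f$. Its conditional second moment is at most $\operatorname{tr}\Sigma\cdot E[R\mid f]$. On $G_k$ we have $n|\hat p-\rho|\le R^{1/2}$. So the second and third terms are bounded by $n^{-1}|\sum\xi_s|R^{1/2}$ and $2MKR^{1/2}$. The norm of (A.10) therefore has expectation at most $Cke^{k/10}2^{k/2}$ on $G_k\cap\{K\le k/10\}$.

On $G_k$, let $\hat D_k$ be the projection of $(\sum x_sy_s')\Gamma^{-1}$ onto the ball of radius $k$. Then

$$E\big[|\hat D_k-Df(\hat p)|;\ G_k,\ K\le k/10\big]\le Ce^{-k/5}.$$

Put $Y_k=|\hat D_k-Df(\hat p)|^m1_{G_k}$. Since $K$ has all moments,

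$$EY_k\le Ck^{m-1}e^{-k/5}+E[(k+K)^m;K>k/10]\le Ck^{-m-2}.$$

Doob's inequality gives $P(Y_k+\sup_tE_tY_k>xk^{-m})\le C/(xk^2)$, which is summable in $k$.

For $t\ge n^2$ we have $E_tY_k=1_{G_k}\|\hat D_k-Dg(\hat p)\|_{t,m}^m$. Thus

$$\|Dg(\hat p)-Df(\hat p)\|_{t,m}=O(1/k)\qquad\text{for }n_k^2\le t<n_{k+1}^2 .$$

In this range $1/k\le C\eta_t$. Replacing $\hat p$ by $\rho$ costs at most $(K+\|K_g\|_{t,m})|\hat p-\rho|=O(1/k)$. ∎

## APPENDIX 2. THE BAYESIAN ADJUSTMENT EQUATION

### The Posterior of the Level

Put

$$\bar r_t=\frac1t\sum_{s<t}r_s,\qquad v=\sqrt t\,(u-z_t+B\bar r_t).$$

For a fixed shape, $v$ is $\sqrt t$ times the level of $g$, plus a constant. Recentering a parameter separately for each value of a nuisance function is a familiar semiparametric device [18].

**Lemma 6.** *$\|v\|_{t,m}=O(1)$, $\langle v\rangle_t=o(1)$ and $\langle vv'\rangle_t=J^{-1}+o(1)$.*

*Proof.* Let $\delta=1/20$, and let $\mathcal T_t$ be the set of $g$ for which $\sup|Dg|$, $\sup|D^2g|$ and $|v|$ are at most $t^\delta$. Lemmas 1 and 3 give $\|v\|_{t,m}=O(t^\varepsilon)$. By Markov's inequality, $\Pi_t(\mathcal T_t^c)=O(t^{-j})$ for every $j$. Hence $\mathcal T_t^c$ contributes $o(1)$ to every moment of $v$.

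*The likelihood.* On $\mathcal T_t$ we have, uniformly,

$$u=O(t^{-1/2+2\delta}),\quad B=O(t^\delta),\quad\zeta_s=O(t^\delta)|r_s|,\quad\zeta_s-Br_s=O(t^\delta)|r_s|^2 .$$

Taylor's formula gives

$$\ell(\xi_s-\zeta_s)-\ell(\xi_s-\zeta_s-u)=u'\psi_s-u'H_s(\zeta_s+u/2)+O(|u|^3+|u||\zeta_s|^2).$$

Sum over $s<t$, using $R_t=O(t^\delta)$, (2.3) and $\sum_{s<t}H_s=tJ+O(t^{1/2+\delta})$. The sum equals

$$t\,u'J(z_t-B\bar r_t)-\tfrac t2u'Ju+O(t^{-1/2+6\delta}).$$

Completing the square, the likelihood $\mathcal L_t(g)=\prod_{s<t}q(x_s-g(p_s))$ satisfies

$$\mathcal L_t(g)=C_t(g)\exp\big(-\tfrac12v'Jv+o(1)\big)\quad\text{uniformly on }\mathcal T_t,\tag{B.1}$$

where $C_t(g)$ depends on $g$ only through its shape.

Call a prior *smooth* if its shape has the same law as under $\Pi$ and the logarithm of its conditional level density is Lipschitz, uniformly in the shape. For a fixed shape, the level varies by $O(t^{-1/2+\delta})$ within $\mathcal T_t$. So (B.1) has the following consequence.

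(∗) Compute the posterior of a smooth prior from the same data, and condition it on $\mathcal T_t$. Then $v$ has a density equal to $1+o(1)$ times the $N(0,J^{-1})$ density, uniformly on $|v|\le t^\delta$.

*Moments.* Put $\bar{\mathcal L}_t=\int\mathcal L_t\,d\Pi$. For each fixed $g$, the ratio $\mathcal L_t(g)/\bar{\mathcal L}_t$ is an $\mathscr H_t$-martingale of mean one.

Let $\Pi^0$ be the smooth prior with level density proportional to $e^{-|\beta|}$. The ratio $\int\mathcal L_t\,d\Pi^0/\bar{\mathcal L}_t$ is a nonnegative martingale, hence $O(1)$. By (P1) and (P3), $d\Pi/d\Pi^0\le Ce^{2K_g}$ for $\Pi$-almost all $g$. Separating the cases $|v|\le K_g$ and $|v|>K_g$, and using (∗), we get

$$\langle|v|^m1_{\mathcal T_t}\rangle_t\le\langle K_g^m\rangle_t+O(1)\int_{\mathcal T_t}|v|^me^{2|v|}\,d\Pi_t^0=O(1).$$

*The limit law.* Convolve $w(\cdot\mid\phi)$ with the density proportional to $e^{-|\beta|/\theta}$. This defines a smooth prior $\tilde\Pi$. As $\theta\to0$, dominated convergence gives $\|\Pi-\tilde\Pi\|\to0$ in total variation norm. Bayes' formula gives

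$$\|\Pi_t-\tilde\Pi_t\|\le2\int\mathcal L_t\,d|\Pi-\tilde\Pi|\Big/\bar{\mathcal L}_t .$$

The right side is a nonnegative martingale of mean $2\|\Pi-\tilde\Pi\|$. Thus $\sup_t\|\Pi_t-\tilde\Pi_t\|\to0$ in probability as $\theta\to0$, uniformly in $T$.

By (∗) and $\Pi_t(\mathcal T_t^c)=o(1)$, the law of $v$ under $\Pi_t$ is within $o(1)+C\|\Pi_t-\tilde\Pi_t\|$ of $N(0,J^{-1})$ in total variation. Letting $\theta\to0$ shows that this distance is $o(1)$. The bound on fourth moments then gives convergence of the first two moments. ∎

### Proof of Theorems 1 and 2

*Price levels.* Put $h=g(p_t)-f(p_t)$. By the definition of $v$,

$$h=z_t+t^{-1/2}v+\omega,\qquad\omega=B(r_t-\bar r_t)+(\zeta_t-Br_t).\tag{B.2}$$

Lemmas 3 and 5 give

$$\|\omega\|_{t,m}=O(\eta_t)(|r_t|+|\bar r_t|),\qquad\|Dg(p_t)+A\|_{t,m}=O(\eta_t).$$

The second bound proves $D\hat f_t(p_t)\to-A$.

By Lemma 6, $V_t^{1/2}\le O(t^{-1/2})+\|\omega\|_t$. Use (A.3) with $G=-A$, together with the identity $\hat f_t(p_t)-\Delta_t=e_t+\langle h\rangle_t$. We obtain

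$$e_t=-z_t+o(t^{-1/2})+O(\eta_t)(|r_t|+|\bar r_t|).\tag{B.3}$$

Let $b_t=(t\eta_t)^{-1/2}$ and $N_t=\max_{s\le t}|e_s|/b_s$. The law of the iterated logarithm gives $z_t=O(b_t)$. Since $\sum_{s<t}b_s\le2tb_t$, (A.4) and (A.1) imply

$$|\Delta_t|+|r_t|+|\bar r_t|\le O(1)(1+N_t)b_t .$$

Then (B.3) gives $|e_t|/b_t\le O(1)+o(1)N_t$, so $N_t=O(1)$.

Because $\eta_tb_t=o(t^{-1/2})$, it follows that $\|\omega\|_{t,m}=o(t^{-1/2})$ and $e_t=-z_t+o(t^{-1/2})$. Finally $e_t+\Delta_t=f(p_t)=-Ar_t+O(|r_t|^2)$. This proves (3.1) and (4.2).

*Price increments.* For Policy I put $\Lambda_g(p)=\Lambda=I$. For the other policies put $\Lambda_g(p)=Dg(p)'$ and $\Lambda=-A'$. Define

$$\Phi_t(p,\Delta)=\langle\Lambda_g(p)(g(p)-\Delta)\rangle_t .$$

Under each policy, $\Phi_t(p_t,\Delta_t)=0$. Put $y=g(p_t)-\Delta_t=e_t+h$ and $Y=\Lambda_g(p_t)y$. By (B.2) and the preceding paragraph, $\|\sqrt t\,y-v\|_{t,m}=o(1)$. Lemmas 5 and 6 now give

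$$\langle Y\rangle_t=0,\qquad\|Y\|_t=O(t^{-1/2}),\qquad\langle Yh'\rangle_t=\langle Yy'\rangle_t=t^{-1}(\Lambda J^{-1}+o(1)).\tag{B.4}$$

The observation $x_t$ reweights the posterior by $Q=q(\xi_t-h)/q(\xi_t)$. By Fact 1, $\psi_t=O(t^\varepsilon)$. Thus on $\{|h|\le t^{-1/4}\}$,

$$Q=1+\psi_t'h+O(t^\varepsilon|h|^2).$$

The complementary set has posterior probability $O(t^{-j})$ for every $j$, because $\|h\|_{t,m}=O(t^{-1/2+\varepsilon})$. On that set $Q=O(t^{d+2})$. Indeed, $q$ is bounded, and

$$P\big(q(\xi_t)<t^{-d-2}\big)\le P(|\xi_t|>t)+Ct^{-2}\le Ct^{-2}$$

is summable. It follows that $\|Q-1-\psi_t'h\|_t=O(t^{-1+\varepsilon})$ and $\langle Q\rangle_t=1+o(1)$.

Using (B.4) and $\psi_t=\psi(x_t)+O(t^{-1/2+\varepsilon})$, we find

$$\Phi_{t+1}(p_t,\Delta_t)=\frac{\langle YQ\rangle_t}{\langle Q\rangle_t}=\frac1t(\Lambda J^{-1}+o(1))\psi(x_t)+O(t^{-3/2+\varepsilon}).$$

Consider the segment from $(p_t,\Delta_t)$ to $(p_{t+1},\Delta_{t+1})$. On it, Lemmas 3 and 5 give, uniformly, $\|Dg(p)+A\|_{t+1}=o(1)$ and $\|g(p)-\Delta\|_{t+1}=o(1)$. Since $|D^2g|\le K_g$, the partial derivatives of $\Phi_{t+1}$ in $p$ and $\Delta$ are $-\Lambda A+o(1)$ and $-\Lambda+o(1)$.

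As $\Phi_{t+1}(p_{t+1},\Delta_{t+1})=0$, integration along the segment yields

$$(\Lambda A+o(1))(p_{t+1}-p_t)=\Phi_{t+1}(p_t,\Delta_t)-(\Lambda+o(1))(\Delta_{t+1}-\Delta_t).$$

Invert $\Lambda A$. For Policies I and II this is (3.2). For Policy III, substitution of (4.1) gives (4.3). ∎

## APPENDIX 3. THE GAUSSIAN PRIOR

We choose units in which the noise variance is one.

### Proof of Proposition 1

Take $K=C(1+|\alpha|+|\beta|+|\log|\alpha||)$. Then (P1), (P3) and the first inequality in (A.1) hold. The second inequality holds with $\kappa_t=|\alpha_t|$. Appendices 1 and 2 use (P2) only through (A.1) and the bound $1/\kappa_t=O(1)$. It therefore suffices to prove that $\inf_t|\alpha_t|>0$ a.s.

Given $\mathscr H_t$, the variable $\alpha_{t+1}$ is normal, possibly degenerate, with mean $\alpha_t$. By induction, no $\alpha_t$ vanishes. The posterior variance of $\alpha$ is at most $1/D_t$, where

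$$D_t=\min_p\sum_{s<t}(p_s-p)^2$$

is nondecreasing. If $D_t\to\infty$, then $\alpha_t\to\alpha\ne0$, as required.

On the event that $D_t$ stays bounded, the prices converge to a limit $p_\infty$ with $\sum(p_s-p_\infty)^2<\infty$. The average of the observations then converges to $f(p_\infty)$, so this value is $\mathscr H_\infty$-measurable. Consequently

$$f(p_\infty)=E[\beta\mid\mathscr H_\infty]-E[\alpha\mid\mathscr H_\infty]\,p_\infty=\lim\hat f_t(p_t)=0 .$$

Hence $\sum f(p_s)^2<\infty$. By Lemma 4, this event has probability zero. ∎

### Proof of Proposition 2

There is a unique price $c_t$ such that $f(c_t)$ and $\alpha$ are independent under $\Pi_t$. Write their laws as $N(y_t,1/n_t)$ and $N(\alpha_t,1/s_t)$, and put $\nu_t=s_t\alpha_t$. Policy II sets $p_t=c_t+\delta_t$, where

$$\delta_t=\frac{\nu_ty_t}{1+\nu_t^2/s_t}.$$

Completing the square in Bayes' formula gives $n_{t+1}=n_t+1$ and

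$$c_{t+1}=c_t+\frac{\delta_t}{n_{t+1}},\qquad y_{t+1}=y_t+\frac{x_t-y_t}{n_{t+1}},\qquad s_{t+1}=s_t+\frac{n_t}{n_{t+1}}\delta_t^2,$$

$$\nu_{t+1}=\nu_t\Big(1-\frac{n_t}{n_{t+1}}\cdot\frac{y_t(x_t-y_t)}{1+\nu_t^2/s_t}\Big).\tag{C.1}$$

Given $\mathscr H_t$, the variable $x_t-y_t$ is normal with mean $-\alpha_t\delta_t$ and variance $1+1/n_t+\delta_t^2/s_t$.

For standard normal $Z$, Taylor's formula gives $E|1-yZ|^{1/2}=1-y^2/8+O(|y|^3)$. Choose $y_0>0$ so that this expectation is less than one on $[y_0,3y_0]$. Since $s_t\ge s_1$, continuity provides $\varrho<1$, $\nu_0>0$ and $n_0$ with the following property. In the region

$$y_t\in[y_0,3y_0],\qquad|\nu_t|\le\nu_0,\qquad n_t\ge n_0,$$

the conditional variance of $x_t$ is at most 2, and $E_t|\nu_{t+1}|^{1/2}\le\varrho|\nu_t|^{1/2}$.

Suppose that at a large time $t_0$,

$$|y_{t_0}-2y_0|<y_0/4,\qquad|\nu_{t_0}|^{1/2}<\theta,\tag{C.2}$$

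with $\theta$ small. Up to and including the exit time from the region, the conditional expectation of $\sum|\nu_t|^{1/2}$ is at most $\theta/(1-\varrho)$. The total drift of $y_t$ over this period has expected absolute value at most $C\theta$. The martingale part of $y_t$ has variance at most $2/n_{t_0}$. By the inequalities of Markov and Doob, the exit probability is less than $1/2$ if $\theta$ is small and $t_0$ is large.

The event (C.2) has positive probability. To see this, choose $x_1$ so that $y_2\ne0$. Choose $x_2$ so that $\nu_3=0$, which (C.1) permits. Choose $x_3$ so that $y_4=2y_0$, and take $x_t=2y_0$ afterwards. This sequence gives $\nu_{t_0}=0$ and $y_{t_0}=2y_0$. The state depends continuously on the observations, and they have a positive joint density.

On almost every path that never exits, $\sum|\delta_t|<\infty$ and $\nu_t\to0$. Hence $p_t$ converges to some $p_\infty$, $s_t$ stays bounded, and $\alpha_t\to0$. The running average $y_t$ converges to $f(p_\infty)$, which is therefore at least $y_0$.

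Finally, $P(\alpha>0\mid\mathscr H_t)\to1/2$ on these paths. So the event of never exiting meets $\{\alpha>0\}$ with positive probability. ∎
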